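# Identifying Smooth Selection Bias of Unknown Form in Latent Variable Models with Kinked Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

A single dataset is known to reveal how it was selected mainly when the selection rule is special or the population is parametric. We let the selection probability be any smooth positive function of all observed variables, and let the population be a nonparametric latent signal plus conditionally independent noise. We assume that the noise densities have kinks, as Laplace and uniform densities do. We also assume that the signal has connected support and lies on manifolds of codimension at least three in general position. Within this class, and for noise of full support, we prove that selection is identifiable up to one factor per variable. For additive noise supported on intervals, with every variable confounded, only an exponential tilt remains. This tilt vanishes if the population has full support and selection probabilities are bounded below. Under a curvature condition we also identify linear causal effects among the observed variables. For four or more repeated measurements with suitably regular positive densities, we give an estimator that converges at a polynomial rate.

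## Introduction

Conclusions drawn from a sample carry over to the population only if we know how the sample was collected. When inclusion depends on the measured values, it can create dependencies that the population does not have [Berkson 1946].

As an example, consider a clinic that runs several assays, each a noisy reading of a patient's underlying condition. Whether a record enters a research database depends on these readings through decisions that nobody wrote down. We have only the database, and want to learn both about the patients and about those decisions.

Kaltenpoth and Vreeken [2023] asked when selection bias is identifiable from one such dataset. They gave answers for linear selection rules: without selection noise for exponential families and distributions with an invariance, and with selection noise for Gaussians. They left richer selection models open and suggested latent embeddings as a way forward.

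For a general selection probability $w$, the problem looks hopeless. We observe a density $q\propto wp$, and any smooth positive density can be reweighted into any other. We show that this obstacle largely disappears when the population consists of a low-dimensional signal and noise whose density is not smooth.

The reason is that smooth selection cannot move or erase the singularities of a density. From them we can read off what the selected data would look like if all but two noise terms were held fixed. The two remaining terms are independent given the signal, so any dependence between them is due to selection. This information, collected along the signal, determines $w$ up to a small and explicit ambiguity.

We make three contributions. All concern smooth positive selection and kinked noise. The first two compare models whose signals are redundant in the sense of Definition 2 and have connected support.

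1. **Identifiability of general selection:** For noise of full support, which may depend on the signal, every interaction in $\log w$ is identifiable (Theorem 1).
2. **Recovery of the population:** For additive noise supported on intervals, with every variable confounded, the population and $w$ are identifiable up to $d$ numbers, where $d$ is the dimension (Theorem 2). For curved signals this extends to unknown linear causal effects (Theorem 3).
3. **Estimation:** For at least four repeated measurements with positive densities, a smooth latent density and one kink per error, we give an explicit estimator with a polynomial rate (Theorem 4).

We first define the model. We then state the identifiability results and their limits, describe the estimator, and discuss related work. All proofs are in the appendix.

## Preliminaries

In this section we fix notation and describe the selection mechanisms and populations that we consider.

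### Notation

We write $[n]=\{1,\dots,n\}$, $e_j$ for the standard basis vectors and $\mathbf 1$ for their sum. A matrix $A$ has columns $a_j$, and $A_I$ consists of those with $j\in I$. We write $\partial_j=a_j^\top\nabla$. Smooth means $C^\infty$. A point counts as a manifold of dimension zero. When we compare two models, primes mark the second one.

### Selection Bias

A unit $X\sim P$ in $\mathbb R^d$ is retained with probability $w(X)$, where $w:\mathbb R^d\to(0,1]$ is smooth and otherwise unknown. We observe

$$Q(dx)\propto w(x)\,P(dx).$$

This includes selection on $f(X)+\epsilon>0$ for any smooth $f$ and independent Gaussian or logistic $\epsilon$. It also includes any finite number of such rules with independent noise. It excludes noiseless truncation. Since $Q$ is normalized, we can at best recover $w$ up to a constant and on the support of $P$.

### Latent Variable Models

We first say what it means for noise to have a kink.

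**Definition 1 (Kinked density).** *Let $\beta>0$ and $p(s)=r_\infty(s)+\sum_{c\in D}r_c(s-c)$ for a finite set $D\subset\mathbb R$ and real functions such that*

- *$r_\infty$ is smooth, and it and all its derivatives are integrable;*
- *each $r_c$ has compact support, is smooth away from $0$, and satisfies $r_c^{(\ell)}(u)=O(|u|^{\beta-1-\ell})$ for all $\ell\ge0$;*
- *the limits $\sigma_c^\pm=\lim_{u\downarrow0}u^{1-\beta}r_c(\pm u)$ exist.*

*Put $\kappa(c)=\Gamma(\beta)\,|\sigma_c^+e^{\mathrm i\pi\beta/2}+\sigma_c^-e^{-\mathrm i\pi\beta/2}|$ on $D$ and $\kappa=0$ elsewhere. The density $p$ is kinked of order $\beta$ if its kink set $C=\{\kappa>0\}$ is nonempty.*

Uniform, exponential, Pareto and truncated Gaussian densities have order $1$. Laplace and triangular densities have order $2$. Gamma, beta and Weibull densities are also kinked. Away from finitely many points, the shape of $p$ is free.

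A *model* consists of a selection function $w$ and a population

$$X=Y+AS,$$

where $A\in\mathbb R^{d\times n}$ has rank $d$ and the *signal* $Y$ has law $\mu$. Given $Y=y$, the noise terms $S_1,\dots,S_n$ are independent with kinked densities $p_j(\cdot\mid y)$. Their decompositions are measurable in $y$. The orders $\beta_j$, the sets $D_j$ and $C_j$, and the bounds and support radii in Definition 1 do not depend on $y$. We shift $Y$ so that $\min C_j=0$. The model is *additive* if $S$ is independent of $Y$.

The signal must be low-dimensional in the following sense.

**Definition 2 (Redundancy).** *A model is $m$-redundant, for $m\le n$, if there is a Borel set $M$ with $\mu(M)=1$ such that:*

- **(R1)** *$M$ is covered by countably many smooth submanifolds $\mathcal N$, and at each $y\in\mathcal N$ any $m$ columns of $A$ are linearly independent modulo $T_y\mathcal N$.*
- **(R2)** *For each $I\subset[n]$ with $|I|<m$, the map $(y,s)\mapsto y+As$ is injective on $\{y\in M,\ s_j\in C_j\text{ for all }j\notin I\}$.*

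Take $A=\mathrm{Id}$ and one kink per noise term. A factor model $Y=\Lambda H$ with $k$ factors is then $3$-redundant whenever any $d-3$ rows of $\Lambda$ have rank $k$. In particular, four repeated measurements of one quantity suffice. The same count works for nonlinear signals.

**Proposition 1 (Redundancy is generic).** *Let $A=\mathrm{Id}$ and fix the kink sets. Let $H$ be any random vector in $\mathbb R^k$, let $f:\mathbb R^k\to\mathbb R^d$ be smooth, and let $d\ge k+3$. For Lebesgue-almost every $\Lambda\in\mathbb R^{d\times k}$, the signal $Y=f(H)+\Lambda H$ gives a $3$-redundant model.*

The manifolds, their dimensions, the law $\mu$, the noise densities, their orders and their kinks are all unknown.

## Theory

In this section we determine what $Q$ reveals about $w$ and $P$. We begin with general noise, continue with additive noise and causal effects, and end with counterexamples.

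### Identifiability in Latent Variable Models

With $A=\mathrm{Id}$, the observed variables are independent given the signal. Filtering each variable separately preserves this property, so we cannot expect to detect it. Our first result says that nothing else can hide.

**Theorem 1 (Identifiability up to separate filters).** *Consider two $3$-redundant models with $A=A'=\mathrm{Id}$. Assume that $\operatorname{supp}\mu$ is connected and that every $p_j(\cdot\mid y)$ has support $\mathbb R$. If $Q=Q'$, then there are smooth functions $\gamma_j:\mathbb R\to\mathbb R$ with*

$$P'(dx)=e^{\sum_j\gamma_j(x_j)}P(dx),\qquad w'(x)\propto e^{-\sum_j\gamma_j(x_j)}w(x).$$

*In particular, $\partial_i\partial_j\log w$ is identifiable on all of $\mathbb R^d$ for $i\ne j$.*

The form of this ambiguity cannot be improved. Any smooth compactly supported $\gamma_j$ yield, after normalization, another model with the same $Q$ that satisfies the same assumptions.

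Taking $w'=1$ gives a detection result. If $\log w$ contains any interaction, no unselected model in the class explains the data. Interactions are what can make independent variables dependent, so this is the part of selection behind Berkson's paradox.

### Identifiability under Additive Noise

Additive noise removes most of the remaining freedom. We call a model *fully confounded* if no $S_j$ is almost surely an affine function of $X$. For an additive model with $A=\mathrm{Id}$, this means that no coordinate of $Y$ is constant.

**Theorem 2 (Identifiability up to a tilt).** *Consider two additive models with $A=A'$ and $Q=Q'$, and assume that $\operatorname{supp}\mu$ is connected.*

*(a) If both are $2$-redundant, then $\mu'(dy)\propto e^{\theta^\top y}\mu(dy)$ for some $\theta\in\mathbb R^d$.*

*(b) If both are $3$-redundant, the first is fully confounded, and each $\operatorname{supp}p_j$ is an interval, then*

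$$P'(dx)\propto e^{\theta^\top x}P(dx),\qquad w'(x)\propto e^{-\theta^\top x}w(x)\quad\text{on }\operatorname{supp}P.$$

Thus an unknown function of $d$ variables is determined, apart from its scale, up to $d$ numbers. Tilting preserves independence, so for bounded $Y$ and $S$ every $\theta$ does occur. A little more information removes it.

**Corollary 1 (Exact recovery).** *We have $P=P'$, and $w\propto w'$ on $\operatorname{supp}P$, in each of the following cases.*

1. *Theorem 2(b) applies, $\operatorname{supp}P=\mathbb R^d$, and $w,w'$ are bounded away from zero.*
2. *Theorem 2(b) applies, and $P,P'$ have the same finite mean.*
3. *Theorem 1 applies, $w,w'$ are bounded away from zero, and $P,P'$ have the same univariate marginals.*

The first case needs no external data.

### Beyond Factor Models: Causal Effects

Next we let the observed variables affect each other, so that $A$ is unknown. We call a model *curved* if the manifolds in (R1) can be chosen such that

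$$\mu\{y\in\mathcal N: v\in T_y\mathcal N+\mathbb Ra_j\}=0$$

for every $\mathcal N$, every $j$ and every $v\notin\mathbb Ra_j$. A constant signal satisfies this condition. So does $Y=f(H)$ when $H$ is a scalar with a density and $f$ is a real-analytic curve that lies in no two-dimensional plane.

**Theorem 3 (Identifiability of the mixing matrix).** *If two curved $2$-redundant models satisfy $Q=Q'$, then $n=n'$, and $A'$ equals $A$ up to the order and scale of its columns.*

After relabeling and rescaling the noise, we can therefore apply Theorem 2 under its remaining assumptions.

For an acyclic model $X=BX+f(H)+S$ with hidden confounder $H$, we have $A=(\mathrm{Id}-B)^{-1}$. Its columns, up to order and scale, determine $B$ [Shimizu et al. 2006]. A constant signal and $n>d$ give the linear models with independent hidden confounders of Hoyer et al. [2008], with no bound on their number.

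### Limits of Identifiability

Two populations can yield the same $Q$ exactly when $P'=hP$ for a smooth positive $h$. Indeed, we can then take $w=h/(1+h)$ and $w'=1/(1+h)$.

With Gaussian noise, all population densities are smooth and positive, so nothing is identifiable. Hence kinks cannot be dropped. Full confounding cannot be dropped either, since an $S_j$ that is an affine function of $X$ can be reweighted directly. Finally, both redundancy levels in Theorem 2 are optimal.

**Proposition 2 (Redundancy is needed).** *Theorem 2(a) fails for $1$-redundant models, and Theorem 2(b) fails for $2$-redundant models.*

The second counterexample has $n>d$. We do not know whether $2$-redundancy suffices for part (b) when $A=\mathrm{Id}$.

## Methods

We now turn the argument into an estimator for repeated measurements

$$X_j=H+S_j,\qquad j\in[d],\quad d\ge4,$$

with $H,S_1,\dots,S_d$ independent. We assume that $H$ has a smooth positive density $p_0$. Each $p_j$ extends to a smooth positive function on each of $(-\infty,0]$ and $[0,\infty)$, with integrable derivatives. The lowest derivative that jumps at $0$ has order $\beta_j-1\ge0$, and we know an integer $\bar\beta\ge\max_j\beta_j$. We want to recover the densities on $[-R,R]$.

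### Separating Selection from the Population

Let $\omega=\log w$ and $\theta=\nabla\omega(0)$. For $i\ne j$, define

$$L_{ij}(t,s,u)=\log p_0(t)+\log p_i(s)+\log p_j(u)+\omega(t\mathbf 1+se_i+ue_j).$$

Mixed differences of $L_{ij}$ do not involve the densities, so its mixed derivatives extend across the kinks. With $i^*$ any index other than $i$, the identity $\mathbf 1=\sum_ie_i$ gives

$$
\begin{aligned}
\tfrac{d^2}{dt^2}\,\omega(t\mathbf 1)&=\sum_i\partial_t\partial_sL_{ii^*}(t,0,0),\\
\tfrac{d^2}{ds^2}\,\omega(se_i)&=\partial_t\partial_sL_{ii^*}(0,s,0)-\sum_{j\ne i}\partial_s\partial_uL_{ij}(0,s,0).
\end{aligned}\tag{1}
$$

We integrate these twice from $0$ and subtract the results from $L_{ij}(t,0^+,0^+)$ and $L_{ij}(0,s,0^+)$, respectively. Up to additive constants, this leaves

$$\log p_0(t)+t\,\theta^\top\mathbf 1\qquad\text{and}\qquad\log p_i(s)+\theta_is.\tag{2}$$

These functions describe the population up to the tilt of Theorem 2.

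### Estimation from a Sample

It remains to estimate $L_{ij}$ from a sample $x_1,\dots,x_N$. We choose:

- a vector $\xi\perp\mathbf 1$ with $\xi_l=0$ exactly for $l\in\{i,j\}$;
- a linear map $\pi:\mathbb R^d\to\mathbb R^3$ with $\pi(t\mathbf 1+se_i+ue_j)=(t,s,u)$;
- a cutoff $\chi\in C_c^\infty(\mathbb R^d)$ equal to $1$ on $[-2R-4,2R+4]^d$;
- a smooth probability density $G$ supported in the unit ball of $\mathbb R^3$.

We then set

$$\varphi_z(x)=\chi(x)\,b^{-3}G\Big(\frac{\pi x-z}{b}\Big),\qquad \widehat L_{ij}(z)=\log\Big|\frac1N\sum_{l=1}^N\varphi_z(x_l)\,e^{\mathrm i\lambda\xi^\top x_l}\Big|.$$

We evaluate this on the grid $(\delta(\mathbb Z+\frac12))^3\cap[-R-1,R+1]^3$. In (1) and (2) we use finite differences and Riemann sums, take $\delta/2$ in place of $0$, and extend the result as a constant on each grid cell.

**Theorem 4 (Polynomial rate).** *In the setting of this section, let $\rho=d\bar\beta$ and $\alpha=1/(36+9\rho(\rho+d+6))$. Take $\delta=N^{-\alpha}$, $b=\delta^3$ and $\lambda=b^{-\rho-d-6}$. From $N$ independent draws from $Q$, the estimator recovers the functions (2), up to additive constants, with uniform error $O_P(N^{-\alpha})$ on $[-R,R]\setminus\{0\}$.*

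The exponent is very small and we have not optimized it. The theorem shows that a polynomial rate is possible, not that this estimator is practical.

## Related Work

Our starting point is the question of Kaltenpoth and Vreeken [2023]. Their noisy result covers a Gaussian population and one linear rule. Ours cover nonparametric populations and all smooth positive rules, but contain neither their Gaussian nor their noiseless case. Nanavati, Vreeken, and Kaltenpoth [2026] distinguish selection from confounding through shifts in causal mechanisms, whereas we use one distribution.

Several lines of work allow unknown selection. Zhang et al. [2016] treat functional causal models in which selection depends on the outcome alone. Truncation to an unknown set has been studied for Gaussians and other exponential families [Kontonis, Tzamos, and Zampetakis 2019; Lee, Mehrotra, and Zampetakis 2024]. Qiu et al. [2026b] recover the graph of an additive noise model under truncation. Dai et al. [2025] derive rank constraints for linear Gaussian latent variable models under selection.

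Closest in the generality of the selection mechanism are Qiu et al. [2026a]. They identify treatment effects under any selection probability that is bounded below, for Gaussian, Laplace, Pareto and log-normal families. We need no parametric family, and we recover the selection function itself.

Without selection, repeated measurements and related latent variable models are nonparametrically identifiable [Kotlarski 1967; Hu and Schennach 2008; Gassiat, Le Corff, and Lehéricy 2022]. These arguments use factorizations that a general $w$ destroys.

The idea that singularities survive smooth distortions has been used to identify nonlinear mixing maps [Barin-Pacela et al. 2024; Manring and Huang 2026]. Here the distortion is a reweighting, and latent variables outnumber observed ones. The Fourier asymptotics of kinks are classical [Erdélyi 1956], and Lemma 1 is a multivariate form of them. Our second counterexample is a version of the star–triangle identity of mathematical physics.

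## Discussion and Conclusion

We showed that, for redundant signals with kinked noise, one biased distribution determines a smooth selection mechanism of unknown form up to an explicit ambiguity. Hidden confounding helps here. In an additive model, selection on an unconfounded noise term is invisible, while a shared latent cause exposes all of it except a tilt.

Three limitations remain. First, exact identification rests on exact kinks, and additional Gaussian noise in all coordinates destroys it. Second, we require $w>0$ and so do not cover truncation. Third, our finite-sample result is restricted to repeated measurements, and we report no experiments. Optimal rates and estimators for unknown nonlinear signals are natural next steps.

## Appendix

If $Q=Q'$, then $P'=hP$ for the smooth positive function $h\propto w/w'$. We write $\eta=\log h$, $K=\operatorname{supp}\mu$, $\beta_J=\sum_{j\in J}\beta_j$ and $C_J=\prod_{j\in J}C_j$. A dot denotes the derivative of a function of one variable.

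By Sard's theorem [Sard 1942], the critical values of a smooth $F:\mathbb R^d\to\mathbb R$ form a null set. The image of a connected set is an interval, so we obtain:

**(S)** *If $\nabla F=0$ on a connected set, then $F$ is constant on that set.*

### High Frequencies See Only the Kinks

In the notation of Definition 1, let $\sigma_c(\pm u)=\sigma_c^\pm u^{\beta-1}$ for $u>0$. Away from $\xi=0$, the distributional Fourier transform of $\sigma_c$ is [Gel'fand and Shilov 1964]

$$\hat\sigma_c(\xi)=\Gamma(\beta)|\xi|^{-\beta}\big(\sigma_c^+e^{\mathrm i\pi\beta\operatorname{sgn}(\xi)/2}+\sigma_c^-e^{-\mathrm i\pi\beta\operatorname{sgn}(\xi)/2}\big).$$

Thus $|\hat\sigma_c(\xi)|=\kappa(c)|\xi|^{-\beta}$.

**Lemma 1.** *Let $p_j$, $j\in J\neq\emptyset$, be kinked. Let $\varphi\in C_c^\infty(\mathbb R^d)$, and let $\psi$ be smooth and real with $\partial_j\psi\ne0$ on $\operatorname{supp}\varphi$ for all $j\in J$. For each $z\in\mathbb R^d$, as $\lambda\to\infty$,*

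$$\lambda^{\beta_J}\!\int(\varphi e^{\mathrm i\lambda\psi})(z+A_Js)\prod_{j\in J}p_j(s_j)\,ds=\sum_{c\in C_J}\Big(\varphi e^{\mathrm i\lambda\psi}\prod_{j\in J}\hat\sigma_{j,c_j}(\partial_j\psi)\Big)(z+A_Jc)+o(1).$$

*The left side is bounded uniformly in $z$ and $\lambda\ge1$. The bound depends on the $p_j$ only through the constants in Definition 1.*

*Proof.* Expand each $p_j$ as in Definition 1. If a term contains $r_\infty(s_j)$, integrate by parts in $s_j$ a number $E>\beta_J$ of times. Its contribution is $O(\lambda^{\beta_J-E})$.

Every other term belongs to some $c\in\prod_jD_j$. Put $x=z+A_Jc$ and substitute $s=c+u/\lambda$. The term becomes

$$\int(\varphi e^{\mathrm i\lambda\psi})(x+A_Ju/\lambda)\prod_jr_j^\lambda(u_j)\,du,\qquad r_j^\lambda(u)=\lambda^{\beta_j-1}r_{j,c_j}(u/\lambda).$$

The $r_j^\lambda$ satisfy the derivative bounds of Definition 1 uniformly in $\lambda$. They vanish unless $|u|=O(\lambda)$, and converge pointwise to $\sigma_{j,c_j}$.

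Let $\chi$ be a smooth cutoff equal to $1$ on $[-1,1]$ and supported in $[-2,2]$. Put $\chi_\ell(u)=\prod_j\chi(2^{-\ell}u_j)$. Changing one factor at a time writes $\chi_{\ell+1}-\chi_\ell$ as a sum of $|J|$ pieces. On the $j$-th piece we have $|u_j|\ge2^\ell$ and $\|u\|_\infty\le2^{\ell+2}$. It contributes only if $1/\lambda=O(2^{-\ell})$.

On that piece, integrate by parts $E$ times in $u_j$. The derivative of the phase is $(\partial_j\psi)(x+A_Ju/\lambda)$, which is bounded away from zero on the support of the integrand. Each differentiation of its reciprocal or of $\varphi$ gains $1/\lambda=O(2^{-\ell})$. Each differentiation of the cutoff or of $r_j^\lambda$ also gains $O(2^{-\ell})$. The integral of $\prod_j|u_j|^{\beta_j-1}$ over the piece is $O(2^{\ell\beta_J})$, so the piece contributes $O(2^{\ell(\beta_J-E)})$.

Inserting $\chi_\ell$ therefore changes the term by $O(2^{\ell(\beta_J-E)})$, uniformly in $x$ and $\lambda$. Taking $\ell=0$ proves boundedness. For fixed $\ell$, dominated convergence shows that the truncated term equals

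$$(\varphi e^{\mathrm i\lambda\psi})(x)\prod_j\int e^{\mathrm iu\,\partial_j\psi(x)}\chi(2^{-\ell}u)\,\sigma_{j,c_j}(u)\,du+o(1).$$

By the same integration by parts, each integral converges as $\ell\to\infty$, locally uniformly in nonzero frequencies. Its limit is therefore $\hat\sigma_{j,c_j}(\partial_j\psi(x))$, which is zero for $c_j\notin C_j$. ∎

In one dimension, the lemma gives $\lambda^\beta|\int\varphi(s)e^{\mathrm i\lambda s}p(s)\,ds|\to|\varphi(c)|\kappa(c)$ for $\varphi$ supported near $c$. This has the following consequence.

**(K)** *Kinks lie in the support of $p$. If $p$ and $gp$ are kinked of the same order, with $g$ smooth and positive, their kink strengths are $\kappa$ and $g\kappa$.*

### Freezing the Noise

Consider an $m$-redundant model. Let $|I|<m$ and $J=[n]\setminus I$. Define the *frozen measure* $\nu_I$ as the image under $(y,s)\mapsto y+As$ of the finite nonzero measure

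$$\mu(dy)\prod_{i\in I}p_i(s_i\mid y)\,ds_i\prod_{j\in J}\Big(\sum_{c\in C_j}\kappa_j(c\mid y)\,\delta_c(ds_j)\Big).$$

For smooth real $\psi$, let $U_\psi=\{\partial_j\psi\ne0\text{ for all }j\in J\}$ and $\Sigma_\psi=U_\psi\cap\{\psi=0\}$.

Take $\varphi\in C_c^\infty(U_\psi)$ and apply Lemma 1 conditionally on $(Y,S_I)$. The average of $e^{\mathrm i\lambda\psi}$ over $\lambda\in[1,T]$ tends to the indicator of $\{\psi=0\}$. Bounded convergence thus yields

$$\lim_{T\to\infty}\frac1T\int_1^T\lambda^{\beta_J}\int\varphi e^{\mathrm i\lambda\psi}\,dP\,d\lambda=\int_{\Sigma_\psi}\varphi\,\zeta\prod_{j\in J}|\partial_j\psi|^{-\beta_j}\,d\nu_I.\tag{3}$$

Here $\zeta$ is the phase of $\prod_j\hat\sigma_{j,s_j}(\partial_j\psi)$, so $|\zeta|=1$. It is a function of $(y,s)$, and by (R2) a function of the point $y+As$. It is measurable because an injective Borel map between standard Borel spaces has a Borel inverse on its image [Kechris 1995, §15].

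Moreover, *countably many sets $\Sigma_\psi$ carry $\nu_I$*. To see this, fix $\mathcal N$ and $c\in C_J$. By (R1), the map $(y,s_I)\mapsto y+A_Is_I+A_Jc$ is an immersion of $\mathcal N\times\mathbb R^I$, and no $a_j$ with $j\in J$ is tangent to it. A vector space is not a finite union of proper subspaces. So at each point, some normal vector has nonzero inner product with all these $a_j$. The corresponding linear combination $\psi$ of local defining functions, extended by a cutoff, places the image of a neighborhood inside $\Sigma_\psi$. Countably many neighborhoods suffice.

**Lemma 2.** *Let two $m$-redundant models, $m\ge2$, have $A=A'$ and $P'=hP$. Then $\beta_j=\beta'_j$ for all $j$, and $\nu_I'=h\nu_I$ whenever $|I|<m$.*

*Proof.* Some $\Sigma_\psi$ has positive $\nu_I$-measure, so (3) is nonzero for some $\varphi$ and $\psi$. Lemma 1 for the second model gives

$$\int\varphi e^{\mathrm i\lambda\psi}dP=\int(\varphi/h)e^{\mathrm i\lambda\psi}dP'=O(\lambda^{-\beta_J'}).$$

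Hence $\beta'_J\le\beta_J$, and equality holds by symmetry. Comparing $I=\emptyset$ with $I=\{j\}$ gives $\beta_j=\beta_j'$.

Now compare (3) for $(P',\varphi)$ and for $(P,h\varphi)$. As $\varphi$ is arbitrary, $\zeta'\nu_I'=h\zeta\nu_I$ on every $\Sigma_\psi$. Taking total variations gives $\nu_I'=h\nu_I$ there. Countably many such sets carry both measures. ∎

**Lemma 3.** *In the setting of Lemma 2, the law of $(Y',S')$ has density*

$$h(y)^{1-n}\prod_{j=1}^nh(y+s_ja_j)\tag{4}$$

*with respect to the law of $(Y,S)$. If $m\ge3$, then for $\mu$-almost every $y$, all $i\ne j$ and all $t\in\operatorname{supp}p_j(\cdot\mid y)$,*

$$\partial_i\eta(y+ta_j)=\partial_i\eta(y).\tag{5}$$

*Proof.* Disintegrate $\nu_{\{j\}}$ over the lines parallel to $a_j$. By (R2), almost every line contains exactly one base point $b=y+\sum_{l\ne j}c_la_l$ with $y\in M$ and $c_l\in C_l$, and the line determines $y$. The conditional law on it is that of $b+S_ja_j$ given $Y=y$.

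The second model has a base point $b'=b+\tau a_j$ and a signal $y'$ on the same line. Lemma 2 and uniqueness of disintegration give, for almost every line,

$$p_j'(s-\tau\mid y')\propto h(b+sa_j)\,p_j(s\mid y).$$

By (K), $C_j'+\tau=C_j$. Both kink sets have minimum $0$, so $\tau=0$.

The measures $\nu_\emptyset$ and $\nu_{\{j\}}$ have the same null sets of lines. By Lemma 2, $\nu_\emptyset$-almost every $x$ has representations $x=y+Ac=y'+Ac'$ in the two models. The base points of its $j$-th line are $x-c_ja_j$ and $x-c'_ja_j$. They agree for every $j$, so $c=c'$ and $y=y'$.

Restricting to $c=0$, we obtain for $\mu$-almost every $y$

$$p_j'(s\mid y)=h(y+sa_j)\,p_j(s\mid y)/Z_j(y),\tag{6}$$

where $Z_j(y)$ normalizes the density. The same restriction of $\nu'_\emptyset=h\nu_\emptyset$ reads

$$\prod_j\kappa_j'(0\mid y)\,\mu'(dy)=h(y)\prod_j\kappa_j(0\mid y)\,\mu(dy).$$

By (K) and (6), $\kappa_j'(0\mid y)=h(y)\kappa_j(0\mid y)/Z_j(y)$. Therefore

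$$\mu'(dy)=h(y)^{1-n}\prod_jZ_j(y)\,\mu(dy).\tag{7}$$

Together, (6) and (7) give (4).

For $m\ge3$, disintegrate $\nu_{\{i,j\}}'=h\nu_{\{i,j\}}$ over the planes parallel to $a_i$ and $a_j$. By (R2), the conditional laws are product measures in both models. So for $\mu$-almost every $y$, the function $\eta(y+sa_i+ta_j)$ is a function of $s$ plus a function of $t$, almost everywhere for $p_i(\cdot\mid y)\otimes p_j(\cdot\mid y)$.

Its mixed differences thus vanish almost everywhere, and by continuity on the whole product of the supports. Both supports contain $0$, so on their product

$$\eta(y+sa_i+ta_j)-\eta(y+ta_j)=\eta(y+sa_i)-\eta(y).$$

The support of a density has no isolated points. We may therefore divide by $s$ and let $s\to0$ within the support, which gives (5). ∎

### Proof of Theorem 1

By continuity, (5) holds for all $y\in K$ and $t\in\mathbb R$. Differentiating in $t$ shows that $\partial_i\partial_j\eta=0$ on $K+\mathbb Re_j$ for $i\ne j$.

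Fix $j$ and $t$, and let $F(x)=(\partial_j\eta)(x_1,\dots,x_{j-1},t,x_{j+1},\dots,x_d)$. Then $\nabla F=0$ on $K$, so by (S) it has a single value on $K$. This value is smooth in $t$, and we let $\gamma_j$ be an antiderivative of it.

Put $\tilde\eta(x)=\eta(x)-\sum_j\gamma_j(x_j)$. For each $j$ we have $\partial_j\tilde\eta=0$ on $K+\mathbb Re_j$. In particular $\nabla\tilde\eta=0$ on $K$, so $\tilde\eta$ is constant on $K$ by (S). It takes the same value on every $K+\mathbb Re_j$. We absorb this value into $\gamma_1$.

The logarithm of (4) is now

$$(1-d)\sum_i\gamma_i(y_i)+\sum_j\Big(\gamma_j(y_j+s_j)+\sum_{i\ne j}\gamma_i(y_i)\Big)=\sum_j\gamma_j(y_j+s_j).$$

This depends only on $x=y+s$, so $P'=e^{\sum_j\gamma_j}P$. As $P$ has full support, $h=e^{\sum_j\gamma_j}$ everywhere. ∎

### Proof of Theorem 2

(a) Write $T_j=\operatorname{supp}p_j$. In (6), neither $p_j$ nor $p_j'$ depends on $y$. Fix $y_0\in K$ and put $\gamma_j(s)=\eta(y_0+sa_j)-\eta(y_0)$. By (6) and continuity,

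$$\eta(y+sa_j)-\eta(y)=\gamma_j(s)\qquad(y\in K,\ s\in T_j).\tag{8}$$

Differentiating along $T_j$ gives $\partial_j\eta(y+sa_j)=\dot\gamma_j(s)$. At $s=0$, this shows that each $\partial_j\eta$ is constant on $K$. Since $A$ has rank $d$, the gradient $\nabla\eta$ equals a fixed vector $\theta$ on $K$. By (S), $\eta(y)-\theta^\top y$ is constant on $K$.

By (8), $Z_j(y)\propto h(y)$. Hence (7) gives $\mu'\propto h\mu\propto e^{\theta^\top y}\mu$.

(b) Fix $j$ and $t\in T_j$. Let $F(x)=\eta(x+ta_j)-\eta(x)$ and $\Delta=\dot\gamma_j(t)-\dot\gamma_j(0)$. On $K$, equations (5) and (8) give

$$F=\gamma_j(t),\qquad\partial_jF=\Delta,\qquad\partial_iF=0\quad(i\ne j).$$

So $\nabla F$ equals a fixed vector $v$ on $K$. By (S), $F(y)-v^\top y$ is constant on $K$, and hence so is $v^\top y$. It follows that $v^\top X=\Delta S_j+\text{const}$ almost surely. Full confounding forces $\Delta=0$.

Thus $\dot\gamma_j=\theta^\top a_j$ on the interval $T_j$, and $\gamma_j(s)=s\,\theta^\top a_j$ there. The logarithm of (4) is

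$$\eta(y)+\sum_j\gamma_j(s_j)=\theta^\top(y+As)+\text{const}.$$

Hence $P'\propto e^{\theta^\top x}P$, and by continuity $h\propto e^{\theta^\top x}$ on $\operatorname{supp}P$. ∎

### Proof of Corollary 1

In case 1, $\eta$ is affine and bounded on $\mathbb R^d$. It is therefore constant, and $P=P'$.

In case 2, $\eta$ is affine on $\operatorname{supp}P$. In case 3, $\eta=\sum_j\gamma_j(x_j)$ is bounded on $\mathbb R^d$, so each $\gamma_j$ is bounded. In both cases $\eta$ has the same finite expectation under $P$ and $P'$, that is, $\int(h-1)\log h\,dP=0$. The integrand is positive wherever $h\neq1$, so $h=1$ on $\operatorname{supp}P$. ∎

### Proof of Theorem 3

By (R1), each matrix has at least two columns, and no two of its columns are parallel. Let $|I|\le1$, $J=[n]\setminus I$ and $J'=\{l:a_l'\notin\operatorname{span}A_I\}$.

Choose $\mathcal N$ with $\mu(\mathcal N)>0$. The first model is curved, so for $\mu$-almost every $y\in\mathcal N$ no $a'_l$ with $l\in J'$ lies in $T_y\mathcal N+\operatorname{span}A_I$. For $I=\emptyset$, this follows from the definition applied with any $a_j$ that is not parallel to $a_l'$.

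These $y$ form an open subset of $\mathcal N$. Run the covering argument after (3) on this subset, choosing normal vectors that also have nonzero inner product with each $a_l'$, $l\in J'$. We obtain $\varphi$ and $\psi$ for which (3) is nonzero and $a_l'^\top\nabla\psi\ne0$ on $\operatorname{supp}\varphi$ for $l\in J'$. Lemma 1 for the second model bounds $\int\varphi e^{\mathrm i\lambda\psi}dP$ by $O(\lambda^{-\beta'_{J'}})$. Hence $\beta'_{J'}\le\beta_J$.

Taking $I=\emptyset$ and using symmetry gives $\beta'_{[n']}=\beta_{[n]}$. Taking $I=\{j\}$ then gives $\beta'_{J'}<\beta'_{[n']}$, so some $a_l'$ is parallel to $a_j$. By symmetry, this matches the columns bijectively. ∎

### Proof of Proposition 1

Write $f_\Lambda(t)=f(t)+\Lambda t$. Call $t\in\mathbb R^k$ *good* for $\Lambda$ if:

1. all $k\times k$ minors of $Df(t)+\Lambda$ are nonzero;
2. for all $|I|=2$ and $c,c'\in C_{[d]}$, no $t'\ne t$ satisfies $f_\Lambda(t')-f_\Lambda(t)=c-c'$ in the coordinates outside $I$.

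Fix $t$. The first condition holds for almost every $\Lambda$. The equations in the second are submersive in $\Lambda$, so they define a submanifold of codimension $d-2>k$ in $\{(t',\Lambda):t'\ne t\}$. Its dimension is less than $dk$, and its projection to $\Lambda$ is null.

By Fubini's theorem, for almost every $\Lambda$ the vector $H$ is almost surely good. Let $M$ be the image under $f_\Lambda$ of a $\sigma$-compact set of good points that has full probability. Near a good point, $f_\Lambda$ is an embedding and any $d-3$ rows of its Jacobian have rank $k$. This gives (R1). The second condition gives (R2). ∎

### Proof of Proposition 2

For the first claim, let $X_1=H+S_1$ and $X_2=H-S_2$, with independent standard exponential noise. This model is $1$-redundant. If $H$ has density $p_0$, then $X$ has density $e^{x_2-x_1}\int_{x_2}^{x_1}p_0$ on $\{x_1>x_2\}$. For any two smooth positive densities $p_0$ and $\tilde p_0$, the populations have the density ratio

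$$h(x)=\frac{\int_0^1\tilde p_0(x_2+u(x_1-x_2))\,du}{\int_0^1p_0(x_2+u(x_1-x_2))\,du}.$$

This is smooth and positive on $\mathbb R^2$, so the two signal laws cannot be distinguished.

For the second claim, let $Y=0$ and $X=(S_1+S_3,\,S_2+S_3)$. Put $(\ell_1,\ell_2,\ell_3)=(1,1,2)$, and for $s>0$ take

$$p_j(s)\propto s^{-2/3}e^{-\ell_js},\qquad p_j'(s)\propto(\sinh s)^{-2/3}e^{-\ell_js}.$$

Both models are $2$-redundant and fully confounded. For $z_0<z_1<z_2$, a Möbius substitution in Euler's beta integral gives

$$\int_{z_0}^{z_1}\prod_{l=0}^2|z_l-t|^{-2/3}\,dt=\mathrm B(\tfrac13,\tfrac13)\prod_{i<j}|z_i-z_j|^{-1/3}.$$

Substituting $t=e^{2u}$ and $z_l=e^{2u_l}$ yields the same identity with every difference replaced by its hyperbolic sine. Apply both versions to the points $0,x_1,x_2$. They show that $P'\propto wP$ for

$$w(x)=\Big(\frac{x_1}{\sinh x_1}\cdot\frac{x_2}{\sinh x_2}\cdot\frac{x_1-x_2}{\sinh(x_1-x_2)}\Big)^{1/3}.$$

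This function is smooth, takes values in $(0,1]$, and is not log-linear on the positive quadrant. With $w'=1$ we have $Q=Q'$. ∎

### Proof of Theorem 4

Fix $i\ne j$, and let $J=[d]\setminus\{i,j\}$ and $V=H\mathbf 1+S_ie_i+S_je_j$. Then $\xi^\top V=0$. Write $g=\varphi_zw$ as $g(x)=\int\check g(\tau)e^{\mathrm i\tau^\top x}d\tau$. By independence,

$$\mathbb E_P\big[g(X)e^{\mathrm i\lambda\xi^\top X}\big]=\int\check g(\tau)\,\mathbb E\big[e^{\mathrm i\tau^\top V}\big]\prod_{l\in J}\hat p_l(\lambda\xi_l+\tau_l)\,d\tau,$$

where $\hat p_l$ is the characteristic function of $S_l$. Integration by parts on each half-line gives $\hat p_l(u)=c_lu^{-\beta_l}+O(|u|^{-\beta_l-1})$ with $c_l\ne0$. Hence, for a constant $c\ne0$,

$$\lambda^{\beta_J}\prod_{l\in J}\hat p_l(\lambda\xi_l+\tau_l)=c+O\big((1+\|\tau\|)^{\rho+1}/\lambda\big).$$

This follows from the expansion when $\|\tau\|\le\frac\lambda2\min_{l\in J}|\xi_l|$, and from $|\hat p_l|\le1$ otherwise.

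Since $g$ is supported in a fixed compact set,

$$\int|\check g(\tau)|(1+\|\tau\|)^{\rho+1}d\tau=O(\|g\|_{C^{\rho+d+2}})=O(b^{-\rho-d-5})=O(b\lambda).$$

For large $N$ we have $b<\delta/2$, so the kernel around a grid point $z$ avoids the kinks. Thus $\mathbb E\,g(V)=e^{L_{ij}(z)}+O(b)$. Uniformly on the grid, we obtain

$$\lambda^{\beta_J}\,\mathbb E_Q\big[\varphi_z(X)e^{\mathrm i\lambda\xi^\top X}\big]=\frac{c}{\mathbb E_Pw}\,e^{L_{ij}(z)}+O(b).$$

By Hoeffding's inequality and a union bound over the $O(\delta^{-3})$ grid points, the empirical means deviate from their expectations by $O_P(b^{-3}N^{-1/3})$. Our choice of $\alpha$ gives $\lambda^\rho b^{-3}N^{-1/3}=b$. Also, $e^{L_{ij}}$ is bounded below on the cube that contains the grid. So, up to a constant that does not depend on $z$, we have $\widehat L_{ij}=L_{ij}+O_P(\delta^3)$ uniformly on the grid.

Mixed second differences cancel this constant and all density terms exactly. Divided by $\delta^2$, they estimate the derivatives in (1) with error $O_P(\delta)$, because $\omega$ is smooth. Shifting arguments by $\delta/2$ and using Riemann sums each add $O(\delta)$. The functions (2) are locally Lipschitz up to $0$ from either side, and no grid cell has $0$ in its interior. The piecewise constant extension therefore adds another $O(\delta)$. The total error is $O_P(\delta)=O_P(N^{-\alpha})$. ∎
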